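# PAC-Learning NTS Languages without Unambiguity or Frequent Yields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark proved that unambiguous NTS languages are PAC-learnable from positive data under three conditions on the distribution. One of them requires every non-terminal to have a frequent yield, and the resulting bound is exponential in the length of the productions. We give a polynomial time algorithm that needs neither unambiguity nor frequent yields, and whose sample size has no dependence on production length. It is governed by a modified separation condition, which every NTS grammar satisfies for some values of the parameters. On unambiguous grammars with short sentences its sample size is optimal up to a logarithm. We also show that modifying the separation condition is necessary.

## 1 Introduction

Grammatical inference looks for classes of languages that are rich enough to describe syntax and can still be learned efficiently from sentences alone. The distributional method of [Har54] groups together substrings that appear in the same contexts. [Cla06] gave this method a PAC guarantee for unambiguous non-terminally separated (NTS) grammars, with data drawn from a PCFG on the target grammar. The hypothesis never overgeneralises, and the stated sample size is

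$$\tilde O\left(\frac{s}{\epsilon\,\mu_1^{\,l}\,\mu_2^2\,\nu^2}\right). \tag{1}$$

Here $s$ counts non-terminals and productions, and $l$ is the length of the longest production. Each non-terminal must have a yield of probability $\mu_1$ and a context of probability $\mu_2$, and $\nu$ measures how well contexts separate non-congruent strings.

That paper names three weaknesses of the result: the restriction to unambiguous grammars, the term $\mu_1^l$, and the possibility that no useful $\nu$ exists. We address all three. The main idea is to collect context statistics for all the strings that the current hypothesis treats as equivalent, whether or not any one of them is frequent. Each production then causes a bounded number of mistakes.

- Theorem 1 learns NTS grammars, ambiguous or not, with no dependence on $\mu_1$ or $l$. Separability is replaced by a *margin*. Every NTS grammar has a margin, whereas some are not $\nu$-separable for any $\nu>0$.
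- For unambiguous grammars it suffices to state separability with probabilistic rather than syntactic congruence. For sentences of length $O(1/\mu_2)$, the bound (1) then becomes $\tilde O(s/(\epsilon\mu_2\nu^2))$ (Corollary 1). This is optimal (Theorem 3).
- With the original definition of separability, $\mu_1$ can still be removed from the bound on data (Theorem 2). It cannot be removed from the bound on time unless noisy parities are easy (Theorem 4).
- With the original definitions, ambiguous NTS grammars cannot be learned from polynomial data by any algorithm (Theorem 5).

## 2 Notation and Definitions

We fix a finite alphabet $\Sigma$ and write $\lambda$ for the empty string. Substrings are nonempty. A *context* is a pair of strings $c=(x,y)$, and $c[u]=xuy$. We write $\|\cdot\|$ for the $L_\infty$ norm. The notation $\tilde O$ hides factors logarithmic in the displayed parameters and in $1/\delta$.

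### 2.1 Grammars

A context free grammar $G=\langle V,\Sigma,P,I\rangle$ has non-terminals $V$, productions $P\subseteq V\times(V\cup\Sigma)^+$ and initial symbols $I\subseteq V$. Its language is $L=L(G)$, and we assume that every non-terminal is used in some sentence. A *yield* of $N$ is a terminal string derived from $N$. Throughout, $s\ge |V|+|P|$ and $l$ bounds the lengths of right hand sides. The grammar is *unambiguous* if each sentence has one derivation tree.

A *congruence* is an equivalence $\approx$ on $\Sigma^+$ such that $u\approx v$ implies $c[u]\approx c[v]$. The *syntactic congruence* $u\equiv v$ holds when $c[u]\in L\Leftrightarrow c[v]\in L$ for every $c$.

### 2.2 NTS Languages

**Definition 1** ([BS85]). *$G$ is NTS if $N\Rightarrow^*\alpha\beta\gamma$ and $M\Rightarrow^*\beta$ together imply $N\Rightarrow^*\alpha M\gamma$.*

In an NTS grammar any two yields $u,v$ of $N$ are syntactically congruent, since $S\Rightarrow^*c[u]$ gives $S\Rightarrow^*c[N]\Rightarrow^*c[v]$.

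### 2.3 Distributions

Sentences are drawn from a distribution $D$ with support $L$. As in [Cla06], we assume a bound on the expected number of substrings:

$$\sum_w \tfrac12|w|(|w|+1)D(w)\le B .$$

The expected number of occurrences of $u$ is $E[u]=\sum_c D(c[u])$, so $\sum_uE[u]\le B$. The *context distribution* of a substring $u$ is $C_u(c)=D(c[u])/E[u]$. For a weighting $f:\Sigma^+\to[0,1]$ we put

$$E[f]=\sum_u f(u)E[u],\qquad C_f(c)=\frac{1}{E[f]}\sum_u f(u)D(c[u]).$$

The *probabilistic congruence* $u\cong v$ holds when the functions $c\mapsto D(c[u])$ and $c\mapsto D(c[v])$ are positive multiples of each other. It is a congruence that refines $\equiv$. For substrings of $L$ it means that $C_u=C_v$.

### 2.4 PCFGs

A PCFG assigns positive probabilities to the initial symbols and to the productions of each non-terminal. We write $\mathrm{In}_N(u)$ for the probability that $N$ yields $u$. We write $\mathrm{Out}_N(c)$ for the total weight, including the initial probability, of the trees with frontier $c[N]$.

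Positive weights on a non-recursive grammar define a distribution that is also generated by a PCFG on that grammar. To obtain it, multiply the weight of each production by the total weights of its children and divide by the total weight of its parent.

## 3 Learnability and Parameters

A learner receives independent sentences from $D$ and the values of the parameters. It *succeeds* if its output $\hat G$ satisfies

$$L(\hat G)\subseteq L\qquad\text{and}\qquad D(L\setminus L(\hat G))\le\epsilon .$$

It must succeed with probability at least $1-\delta$. We first recall the parameters of [Cla06], all taken in $(0,1]$.

**Definition 2.** *A PCFG is*

- *$\mu_1$-distinguishable if every $N$ has a yield $u$ with $\mathrm{In}_N(u)\ge\mu_1$;*
- *$\mu_2$-reachable if every $N$ has a yield $u$ with $\|C_u\|\ge\mu_2$;*
- *$\nu$-separable if $\|C_u-C_v\|\ge\nu\min(\|C_u\|,\|C_v\|)$ for all substrings $u\not\equiv v$ of $L$.*

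*We call it strongly $\nu$-separable if the last inequality holds whenever $u\not\cong v$.*

The two forms of separability coincide when syntactically congruent strings have equal context distributions, as the proof of Proposition 6 in [Cla06] takes them to have. In general the strong form is more restrictive.

Separability can fail outright. Consider

$$S\to \mathtt dM,\qquad M\to \mathtt aM\mid N\mathtt e,\qquad N\to \mathtt aN\mathtt b\mid \mathtt c,$$

where the recursive productions have probabilities $1/2$ and $1/4$ respectively. With $X\in\{N,\mathtt c\}$, the forms derived from $N$ are $\mathtt a^jX\mathtt b^j$. Those derived from $M$ are $\mathtt a^iM$ and $\mathtt a^iX\mathtt b^j\mathtt e$ with $j\le i$. From this list the grammar is unambiguous and NTS.

The contexts of $\mathtt{da}^i\mathtt c$ are $(\lambda,\mathtt b^j\mathtt e)$ for $j\le i$, with masses proportional to $2^{-j}$. These strings are pairwise non-congruent and their context distributions have norm at least $1/2$, yet consecutive ones are within $2^{-i}$. So no $\nu>0$ works. This supplies the counter-example sought in Section 6 of [Cla06].

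We therefore ask for separation only among frequent sets of strings. Ambiguity also allows two yields of one non-terminal to have different context distributions, so we compare masses by their ratios. For $\sigma>0$ define the metric

$$\Delta(C,C')=\sup_c\left|\ln\frac{C(c)+\sigma}{C'(c)+\sigma}\right| .$$

**Definition 3.** *Given a congruence, a pool is a weighting $f$ supported in one class. It is $\theta$-frequent if $E[f]\ge\theta$.*

**Definition 4.** *Let $0<\sigma\le\mu\le1$, $\rho\ge0$ and $0<\nu\le1$. We say that $(G,D)$ has a $(\mu,\sigma,\rho,\nu)$-margin at frequency $\theta$ if there is a congruence $\approx$ refining $\equiv$, with the yields of each non-terminal lying in one class, such that all $\theta$-frequent pools $f,g$ satisfy the following.*

1. *If both lie in the class of the same non-terminal, then $\|C_f\|\ge\mu$ and $\Delta(C_f,C_g)\le\rho$.*
2. *If they lie in different classes and $\|C_f\|,\|C_g\|\ge\mu/2$, then $\Delta(C_f,C_g)\ge\rho+\nu$.*

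**Proposition 1.** *A $\mu_2$-reachable, strongly $\nu$-separable PCFG on an unambiguous NTS grammar has a $(\mu_2,\mu_2,0,\nu/4)$-margin at every frequency.*

*Proof.* Take $\approx$ to be $\cong$, so that a pool has the context distribution of its members. If $u$ is a yield of $N$, the NTS property and unambiguity make every occurrence of $u$ an $N$-constituent. Hence $D(c[u])=\mathrm{Out}_N(c)\mathrm{In}_N(u)$, as in Lemma 1 of [Cla06]. The yields of $N$ thus lie in one class, and condition 1 follows.

For condition 2 let $a\ge\mu_2/2$ be the smaller norm. At some context the two masses differ by at least $\nu a$, and the smaller mass is at most $a$. So

$$\Delta\ge\ln\left(1+\frac{\nu a}{a+\mu_2}\right)\ge\ln(1+\nu/3)\ge\nu/4 .\qquad\text{QED}$$

**Proposition 2.** *For every NTS grammar, every $D$ as in Section 2.3 and every $\theta>0$, there is a margin at frequency $\theta$ with $\nu=1$.*

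*Proof.* Take $\approx$ to be $\equiv$. Choose a finite nonempty set $F$ of substrings with $\sum_{u\notin F}E[u]\le\theta/2$. Each frequent pool $f$ has a member $u\in F$ with $f(u)E[u]\ge\theta/(2|F|)$, and therefore

$$C_f\ge\frac{\theta}{2|F|B}\,C_u. \tag{2}$$

This gives a positive lower bound $\mu$ on the norms. Any two non-congruent members of $F$ have a context that is possible for just one of them. By (2) there is thus $\gamma>0$ such that, for any frequent pools in different classes, some context has mass at least $\gamma$ in one and $0$ in the other. Their distance is at least $\ln(\gamma/\sigma)$.

A context with mass at least $\gamma/10$ in a frequent pool has $D(c[\Sigma^+])\ge\theta\gamma/10$. There are finitely many such contexts, because $\sum_cD(c[\Sigma^+])\le B$. By (2) again there is $\gamma'>0$ such that $C_f(c)\ge\gamma/10$ implies $C_g(c)\ge\gamma'$, for all frequent $f,g$ in the same class. For such pools

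$$e^{\Delta(C_f,C_g)}\le\max\{2/\gamma',\ 1+\gamma/(10\sigma)\},$$

which is at most $\gamma/(5\sigma)$ once $\sigma$ is small enough. Take $\rho=\ln(\gamma/(5\sigma))$. QED

The margin is explicit when the ambiguity is quantitatively bounded. Suppose that

$$\beta D(c[u])\le\mathrm{Out}_N(c)\mathrm{In}_N(u)\le D(c[u])$$

for all $c$ and all $u$ congruent to a yield of $N$. In a grammar without cycles $N\Rightarrow^+N$, this says that each occurrence of $u$ is an $N$-constituent with conditional probability at least $\beta$. Every pool in the class of $N$ is then within a factor $1/\beta$ of the normalised $\mathrm{Out}_N$, so we can take $\rho=2\ln(1/\beta)$. With $\mu,\gamma$ as in the proof, $\sigma=\min(\mu,\gamma\beta^2/3)$ gives $\nu=1$.

## 4 Algorithm

The algorithm **POOL** uses a length cutoff $b$, a count threshold $m$ and a sample size $T$. Call a sentence *short* if its length is at most $b$.

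The algorithm maintains the set $U$ of substrings of the short sentences seen so far, partitioned into *blocks*. We write $[u]$ for the block of $u$. As in [CE05], the blocks are the non-terminals of a grammar $\hat G$. Its productions are $[a]\to a$ for letters $a\in U$, and $[uv]\to[u][v]$ for $uv\in U$. The blocks containing observed sentences are initial.

Let $Y(u)$ be the set of strings currently derived from $[u]$. It contains $u$, may be infinite, and never shrinks. Let $X(u)$ consist of the strings of $Y(u)$ with no proper prefix in $Y(u)$. A sentence $w$ has at most $|w|$ occurrences of members of $X(u)$. It has at least one if it contains a member of $Y(u)$.

Each $u\in U$ has a list of contexts, and is either *open* or *closed*.

**Algorithm 1 (POOL).** Start with $U=\emptyset$. Read $w_1,\dots,w_T$, and for each short $w_t$ do the following.

1. *Count.* For each open $u$ and each factorisation $w_t=c[v]$ with $v\in X(u)$, append $c$ to the list of $u$. Then close every open $u$ whose list has at least $m$ entries, and let $\hat C_u$ be the empirical distribution of that list.
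2. *Extend.* Add each new substring of $w_t$ to $U$, open, with an empty list and a block of its own. Record $w_t$ as a sentence.
3. *Test.* Merge the blocks of any closed $u,v$ such that $\|\hat C_u\|,\|\hat C_v\|\ge3\mu/4$ and $\Delta(\hat C_u,\hat C_v)\le\rho+\nu/2$.
4. *Saturate.* While there are $u,v\in U$ in different blocks with $v\in Y(u)$, merge their blocks.

Output $\hat G$.

**Proposition 3.** *Apart from reading its input, POOL runs in time polynomial in $T$ and $b$.*

*Proof.* There are at most $Tb^2$ strings in $U$, at most $Tb^3$ productions, and fewer than $|U|$ merges. Every question about $X(u)$ or $Y(u)$ is answered by parsing strings of length at most $b$. Each list has fewer than $m+b$ entries, and only listed contexts contribute to $\Delta$. QED

### 4.1 Bounds

Put $\theta=\epsilon/(20s)$ and $\kappa=\nu/100$. Let $b$ be any integer such that

$$b\ge1/\sigma,\qquad\sum_{|w|>b}|w|D(w)\le\kappa\theta. \tag{3}$$

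The sum vanishes if $b$ bounds the sentence length. It is always at most $2B/b$, so $b=\lceil\max(1/\sigma,\,2B/(\kappa\theta))\rceil$ is always allowed. Set

$$m=\lceil b\Lambda/\kappa^2\rceil,\qquad T=m\lceil16s/\epsilon\rceil,$$

where $\Lambda$ is the least integer with $\Lambda\ge\max(6,\ln(10T^2b^4/\delta))$. Then $\Lambda=O(\log(sb/(\epsilon\nu\delta)))$ and $m/T\ge\epsilon/(17s)>\theta$.

The sets $X(u)$ depend on earlier data, so we use a standard martingale inequality.

**Lemma 1.** *Let $Z_1,\dots,Z_T\in[0,r]$ be adapted random variables, with sum $Z$ and sum of conditional means $M$. For $0<\eta\le1$, we have $|Z-M|\le\eta M+r\Lambda/\eta$ except with probability $2e^{-\Lambda}$.*

*Proof.* Since $e^x\le1+x+x^2$ on $[-1,1]$, conditioning one step at a time shows that $\exp((\pm\eta(Z-M)-\eta^2M)/r)$ has mean at most $1$. Apply Markov's inequality. QED

For $u\in U$, let $X_t$ be the value of $X(u)$ when $w_t$ arrives if $u$ is then open, and let it be empty otherwise. Put $f_u(v)=|\{t:v\in X_t\}|/T$. We call the sample *good* if every closed $u$ satisfies

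$$E[f_u]\ge\theta\qquad\text{and}\qquad\Delta(\hat C_u,C_{f_u})\le\nu/10 .$$

**Proposition 4.** *The sample is good with probability at least $1-\delta/2$.*

*Proof.* Index the members of $U$ by the time and the two endpoints of their first appearance. There are at most $Tb^2$ possible indices, and for unused ones we set $X_t=\emptyset$. For a fixed index, $X_t$ is determined by $w_1,\dots,w_{t-1}$.

Let $k$ be the final length of the list of $u$, and $a(c)$ the multiplicity of $c$ in it. Let $K=TE[f_u]$ and $A(c)=KC_{f_u}(c)$. These would be the corresponding sums of conditional means if long sentences were counted too. By (3), omitting long sentences lowers $K$ by at most $T\kappa\theta\le\kappa m$. It lowers $A(c)$ by at most $T\kappa\theta/b\le\kappa\sigma m$.

Lemma 1 with $r=b$ and $\eta=\kappa$ gives

$$|k-K|\le\kappa K+2\kappa m. \tag{4}$$

A sentence contributes a given context at most once. So for a fixed $c$, the lemma with $r=1$ gives

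$$|a(c)-A(c)|\le\kappa A(c)+2\kappa\sigma m. \tag{5}$$

We need (5) for all contexts at once. Let $p(c)$ be the probability that a sentence is short and lies in $c[\Sigma^+]$. Then $\sum_cp(c)\le b^2$. We apply the lemma to the at most $Tb^2$ contexts with $p(c)\ge1/T$.

The probability that some other context fits $\Lambda$ or more short sentences of the sample is at most

$$\sum_{c:\,p(c)<1/T}\frac{(Tp(c))^\Lambda}{\Lambda!}\le Tb^2e^{-\Lambda}.$$

Outside this event, for each such context, both $a(c)$ and its sum of conditional means lie in $[0,\Lambda]$. Since $\Lambda\le\kappa\sigma m$, (5) holds again. The total probability of failure is at most $5T^2b^4e^{-\Lambda}\le\delta/2$.

Now let $u$ be closed, so that $k\ge m$. By (4), $|\ln(k/K)|\le4\kappa$. Hence $E[f_u]\ge e^{-4\kappa}m/T\ge\theta$. By (5), the ratio of $a(c)+\sigma k$ to $A(c)+\sigma k$ lies between $1-2\kappa$ and $1+2\kappa$. Dividing by $k$ and then replacing $k$ by $K$ gives $\Delta(\hat C_u,C_{f_u})\le7\kappa\le\nu/10$. QED

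## 5 Proof

In the next two lemmas we assume a margin at frequency $\theta$ and a good sample. We first show that the algorithm makes no wrong merges.

**Lemma 2.** *At all times each block lies in one class of $\approx$, and $L(\hat G)\subseteq L$. After each sentence is processed, any two closed yields of the same non-terminal are in the same block.*

*Proof.* We use induction on the merges. While blocks lie within classes, induction on derivations shows that $Y(u)$ lies in the class of $u$, because $\approx$ is a congruence. So saturation preserves the claim. Moreover $f_u$ is a frequent pool in the class of $u$ whenever $u$ is closed.

Since $\sigma\le\mu$ and the estimation error is at most $1/10$,

$$\|C_{f_u}\|\ge\mu\ \Longrightarrow\ \|\hat C_u\|\ge3\mu/4\ \Longrightarrow\ \|C_{f_u}\|\ge\mu/2 .$$

If $u,v$ pass the test, their pools therefore have norm at least $\mu/2$ and distance at most $\rho+7\nu/10$. Condition 2 gives $u\approx v$, which completes the induction. Each string of $L(\hat G)$ is congruent to an observed sentence, and so lies in $L$.

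If $u,v$ are closed yields of one non-terminal, condition 1 gives empirical norms at least $3\mu/4$ and empirical distance at most $\rho+\nu/5$. They pass the test. QED

We next show that the hypothesis grows quickly. A *mistake* is a short sentence that is not in $L(\hat G)$ when it arrives.

**Lemma 3.** *There are at most $|P|(m+1)+|I|\le2sm$ mistakes.*

*Proof.* Fix a derivation tree in $G$ for each sentence. During the run we assign to some productions $\pi=N\to\alpha_1\cdots\alpha_k$ a *witness* $x_\pi=x_1\cdots x_k\in U$. Here $x_i$ is a yield of $\alpha_i$, or is $\alpha_i$ itself if that is a letter. Witnesses are never changed.

Call $\pi$ *settled* once it has a closed witness. By Lemma 2, the witnesses of the settled productions of $N$ all lie in one block, which we call $B_N$. We maintain the following invariant between sentences.

(∗) If $x_\pi=x_1\cdots x_k$ is a witness and $\alpha_i$ is a non-terminal, then $B_{\alpha_i}$ exists and contains $x_i$.

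All substrings of $x_\pi$ are in $U$, so the productions of $\hat G$ give

$$Y(x_1)\cdots Y(x_k)\subseteq Y(x_\pi). \tag{6}$$

By (∗), (6) and induction on trees, *$B_N$ derives every string that $N$ derives using settled productions only*.

Consider a mistake $w$, and suppose first that its tree uses an unsettled production. Choose a lowest node that does so. Let its production be $\pi$ and its yield $v=v_1\cdots v_k$. For each non-terminal child, $B_{\alpha_i}$ derives $v_i$. There are two cases.

- If $\pi$ has no witness, take $x_\pi=v$ with this factorisation. Step 2 puts $v$ in $U$, and saturation puts each such $v_i$ in $B_{\alpha_i}$. Thus (∗) is preserved. This happens at most once for $\pi$.
- If $\pi$ has a witness, that witness is open. By (∗) and (6), $v\in Y(x_\pi)$ when $w$ arrives. So step 1 lengthens the list of $x_\pi$. This happens at most $m$ times for $\pi$.

Suppose instead that every production in the tree is settled, and let $S$ be the root. Then $B_S$ derives $w$, so $B_S$ is not yet initial. Saturation puts $w$ in $B_S$ and makes it initial for good. This happens at most once for each $S\in I$. QED

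**Theorem 1.** *Let $G$ be a context free grammar, possibly ambiguous, with $|V|+|P|\le s$. Suppose $(G,D)$ has a $(\mu,\sigma,\rho,\nu)$-margin at frequency $\epsilon/(20s)$, and let $b$ satisfy (3). Then POOL uses*

$$T=O\left(\frac{s\,b}{\epsilon\nu^2}\log\frac{s\,b}{\epsilon\nu\delta}\right)$$

*sentences and time polynomial in $T$. With probability at least $1-\delta$, its output satisfies $L(\hat G)\subseteq L$ and $D(L\setminus L(\hat G))\le\epsilon$. In particular, time and data can be taken polynomial in $s,B,1/\sigma,1/\nu,1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* Let $e_t$ be the probability that a fresh sentence is a mistake after $t$ sentences have been read. The language only grows, so $e_t$ is non-increasing. Apply Lemma 1 to the indicators of mistakes, with $\eta=1/2$. Except with probability $\delta/2$, there are at least $Te_T/2-2\Lambda$ mistakes.

If the sample is also good, Lemma 3 gives $Te_T\le4sm+4\Lambda\le8sm$, and so $e_T\le\epsilon/2$. Long sentences have probability at most $\kappa\theta\le\epsilon/2$. Lemma 2 gives the inclusion, and Proposition 3 gives the time bound. QED

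By Proposition 2 the theorem applies to every NTS grammar. Proposition 1 gives the following special case.

**Corollary 1.** *Unambiguous NTS languages are learnable from $\mu_2$-reachable, strongly $\nu$-separable PCFGs in time polynomial in $s,B,1/\mu_2,1/\nu,1/\epsilon$ and $\log(1/\delta)$. If sentences have length at most $\ell$, then $\tilde O\big(s(\mu_2^{-1}+\ell)/(\epsilon\nu^2)\big)$ sentences suffice.*

### 5.1 The Original Parameters

We now keep separability exactly as [Cla06] defines it.

**Theorem 2.** *Consider $\mu_2$-reachable, $\nu$-separable PCFGs on unambiguous NTS grammars.*

*(a) If they are also $\mu_1$-distinguishable, they are learnable from $\tilde O(sb/(\epsilon\mu_1^l\nu^2))$ sentences, in time polynomial in that number. Here $b$ satisfies (3) for $\sigma=\mu_2$, margin $\nu/4$ and accuracy $\epsilon\mu_1^l$.*

*(b) Without distinguishability, and ignoring computation, they are learnable from a number of sentences polynomial in $s,l,\log|\Sigma|,B,1/\mu_2,1/\nu,1/\epsilon$ and $\log(1/\delta)$.*

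For short sentences, (a) improves (1) by a factor of $1/\mu_2$.

*Proof of (a).* Run POOL with $X(u)=\{u\}$, the parameters of Proposition 1, and accuracy $\epsilon'=\epsilon\mu_1^l$. Proposition 4 holds unchanged, and now $C_{f_u}=C_u$. The calculation in Proposition 1 applies to individual non-congruent strings, so Lemma 2 holds with $\equiv$ as the congruence.

For coverage we follow [Cla06]. Fix a yield $u_N$ of probability at least $\mu_1$ for each $N$, and let $u_\alpha$ be the result of substituting these into $\alpha$. Call a production or initial symbol *common* if it is used with probability at least $\epsilon/s$.

Let $N\to\alpha$ be common. Conditioning on the first use of $N$, or of this production, shows that $u_N$ and $u_\alpha$ each occur with probability at least $\epsilon'/s$. So each occurs in a short sentence with probability at least $\epsilon'/(2s)$. The same bound holds for the sentence $u_S$ when $S$ is a common initial symbol.

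By Lemma 1, all these events happen at least $4m-2\Lambda>m$ times, except with probability $4se^{-\Lambda}\le\delta/2$. Then $[u_N]=[u_\alpha]$ for common productions, and $[u_S]$ is initial for common $S$. So $\hat G$ derives every sentence whose root and productions are common. The other sentences have mass at most $\epsilon$. QED

*Proof of (b).* We estimate the distribution and then prune the estimate. Separability will turn an approximate fit into an exact inclusion.

In an unambiguous grammar the tree of $w$ has at most $2s|w|$ non-terminal nodes. Suppose two PCFGs in the class share a grammar and their parameters differ by at most $\eta'$. Coupling their choices shows that they are within $3s^2B\eta'$ in total variation. So the class contains an $\eta$-net $\mathcal N$ with $\log|\mathcal N|=O(sl\log(s|\Sigma|B/\eta))$.

The minimum distance estimate [DL01, Chapter 6] uses $O(\eta^{-2}\log(|\mathcal N|/\delta))$ samples. With probability $1-\delta$ it selects a member of $\mathcal N$ whose distance from $D$ is at most three times the least possible, plus $\eta$. We thus obtain a PCFG $(G',D')$ in the class with $\sum_w|D(w)-D'(w)|\le\xi=8\eta$. Primes will refer to $D'$.

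Let $\tau=\epsilon/(2s)$ and $J=\lceil2B/\tau\rceil$. Output the productions and initial symbols of $G'$ that are used with $D'$-probability at least $\tau$. The uncovered mass is at most $s\tau+\xi$.

It remains to prove inclusion. Put $e(u)=\sum_c|D(c[u])-D'(c[u])|$. By the Cauchy–Schwarz inequality,

$$\sum_{|u|\le J}e(u)\le J\sum_w|w|\,|D(w)-D'(w)|\le J\sqrt{4B\xi}.$$

Call a substring $u$ of $L(G')$ *accurate* if $e(u)\le\nu\mu_2E'[u]/10$. Then $u$ is a substring of $L$, and $\|C_u-C'_u\|\le2e(u)/E'[u]\le\nu\mu_2/5$.

Let $u,v$ be accurate yields of one non-terminal of $G'$. Then $C'_u=C'_v$ has norm at least $\mu_2$. So $C_u$ and $C_v$ have norm at least $4\mu_2/5$ and distance at most $2\nu\mu_2/5$. Separability forces $u\equiv v$.

Call a sentence of $L(G')$ *clean* if it is in $L$, has length at most $J$, and has only accurate substrings. The $D'$-probability of not being clean is at most

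$$\xi+\frac BJ+\frac{10J\sqrt{4B\xi}}{\nu\mu_2}.$$

An inverse polynomial $\eta$ makes this less than $\tau$, and also makes the uncovered mass at most $\epsilon$.

Every retained production is therefore used in a clean sentence. There it combines accurate yields of its children into an accurate yield of its parent. By induction, every string derived from $N$ by retained productions is congruent to an accurate yield of $N$. Each retained initial symbol has an accurate yield in $L$, so the output generates a subset of $L$. QED

## 6 Lower Bounds

In this section $\delta=1/10$. Each construction deletes a small hidden part of a language. A learner that cannot locate this part must either cover too little or overgeneralise.

### 6.1 Unambiguous Grammars

Let $q\ge2$, $d\ge0$, $k\ge1$, $K=d+2k$ and $\epsilon\le1/8$. Suppose that $2^{-k}\le\mu$ and $\mu(d+k)\le1/4$. Every letter carries its position. Position $0$ has $q$ ordinary letters, and positions $1,\dots,K$ have two bits each. Each position $i\le K+1$ also has a stop letter $\#_i$, which ends the sentence.

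The distribution $D_0$ stops with probability $1-8\epsilon$ at position $0$, with probability $\mu$ at each of the positions $1,\dots,K$, and with certainty at $K+1$. Otherwise it chooses an ordinary letter uniformly.

Fix a word $h$ of ordinary letters on the *window* of positions $d,\dots,d+k$. Let $D_h$ be proportional to $gD_0$, where $g$ is defined as follows.

- $g(w)=0$ if $w$ contains $h$.
- $g(w)=\varphi$ if $w$ stops immediately after a nonempty proper prefix of $h$.
- $g(w)=1$ otherwise.

In the *constant case*, $d=0$ and $\varphi=1+\nu$. In the *parity case*, $q=2$ and $\varphi$ is $7/4$ or $1/4$ according as a fixed parity of the first $d$ letters is even or odd.

A layered deterministic automaton computes $gD_0$ as a product of transition weights. It remembers the position, agreement with $h$, and the parity. Its left-linear grammar is unambiguous, with $s=q+O(K)$ and $l=2$. The grammar is also NTS: a derivable factor of a sentential form must be a prefix, and determinism forces the derivation through the non-terminal of that prefix. The same applies to $D_0$.

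**Lemma 4.** *$D_0$ is $\mu$-reachable and strongly $1$-separable. In the constant case, $D_h$ is $\mu$-reachable and strongly $\nu/3$-separable. In the parity case, $D_h$ is $\mu/7$-reachable and $1/7$-separable.*

*Proof.* The *shape* of a substring consists of its first position together with either its last position or, if it ends in a stop letter, just that fact. A context determines the shape, so strings of different shapes have disjoint contexts and are $1$-separated. Under $D_0$, all strings of one shape have the same context distribution $C^0$, whose left part is uniform and independent of its right part. Under $D_h$,

$$C_u(c)=C^0(c)\,g(c[u])/z_u,\qquad z_u=\sum_cC^0(c)\,g(c[u]).$$

We compare strings of one shape. Let $e$ be their last position when they do not end in a stop letter.

*Case $e<d$.* This arises only in the parity case, and all the strings are congruent.

*Case $d\le e<d+k$.* Strings that disagree with $h$ have distribution $C^0$. Those that agree with $h$ are congruent to each other, and in the constant case there is only one. Let $u$ agree with $h$. Under $C^0$, the right part begins with the wrong bit with probability at least $3/8$. It stops while still following $h$ with probability at most $2\mu\le1/2$. Hence $3/8\le z_u\le(1+\max\varphi)/2$.

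Take a context whose left part agrees with $h$ and whose right part is $\#_{e+1}$. It maximises $C^0$, because $2^{-k}\le\mu$. There $C_u/C^0=\varphi/z_u$. This ratio is at least $1+\nu/3$ in the constant case. In the parity case it is at least $14/11$ or at most $2/3$.

*Case $e\ge d+k$.* Strings starting after the window all have the same distribution. Otherwise there are at most two distributions. One is $C^0$, and the other vanishes at a maximiser of $C^0$.

*Strings ending in a stop letter.* Here $C^0$ is uniform on some number $M$ of left parts. Nonzero masses of any $C_u$ are within a factor $7$ in the parity case and a factor $2$ in the constant case. So different supports give separation $1/7$ and $1/2$ respectively. In the constant case, the only other way for two distributions to differ is that $M\ge2$, one is uniform, and the other has weight $1+\nu$ on one left part. The ratio there is $(1+\nu)M/(M+\nu)\ge1+\nu/3$.

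For reachability, each yield is a sentence or a proper prefix of one. A sentence has only one context. For a prefix, stopping at once has mass at least $\mu g/z_u$. This is at least $\mu$ under $D_0$ and in the constant case, and at least $\mu/7$ in the parity case. QED

Both of the next proofs use one test. Draw $w^*$ from $D_0$ conditioned on not stopping at or before position $d+k$, and let $h$ be its window. The conditioning event has probability $8\epsilon(1-\mu)^{d+k}\ge6\epsilon$. A learner trained on $D_0$ therefore accepts $w^*$ with probability at least $\frac9{10}\cdot\frac56=\frac34$. Trained on $D_h$, it accepts $w^*$ with probability at most $\frac1{10}$.

**Theorem 3.** *Let $\epsilon\le1/8$, $\mu\le1/4$, $\nu\le1$ and $k=\lceil\log_2(1/(\mu\nu^2))\rceil$, and suppose $\mu k\le1/4$. For $q\ge2$, learning $\mu$-reachable, strongly $\nu/3$-separable PCFGs on unambiguous NTS grammars with $s=q+O(k)$ requires $\Omega(q/(\epsilon\mu\nu^2))$ sentences. This holds even if all sentences have length at most $1/\mu$.*

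*Proof.* Use the constant case, where sentences have length at most $2k+2\le1/\mu$. The mean of $g$ under $D_0$ is at least $1/2$. Bounding relative entropy by the $\chi^2$ divergence gives

$$\mathrm{KL}(D_h\|D_0)\le4\,\mathbb E_{D_0}(g-1)^2\le\frac{32\epsilon}{q}\left(2^{-k}+2\mu\nu^2\right)\le\frac{96\epsilon\mu\nu^2}{q}.$$

By the test, for some $h$ the two distributions of samples are at total variation distance at least $13/20$. Pinsker's inequality gives the bound. QED

For $q\ge k$ this matches Corollary 1.

For the next result we assume that *learning parity with noise* is hard. That is, for a uniform secret $x\in\{0,1\}^n$, no polynomial time algorithm has constant advantage in distinguishing two kinds of examples. In the first, uniform vectors $z$ are labelled by $\langle x,z\rangle \bmod 2$, flipped with probability $1/8$. In the second, the labels are uniform. Hiding noisy parities in automata is an idea of [KMR+94].

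**Theorem 4.** *Under this assumption, no learner for the class of Theorem 2(b) runs in time polynomial in the parameters listed there.*

*Proof.* Use the parity case with $d=k=n\ge6$, $\mu=1/(8n)$ and $\epsilon=1/8$. All the parameters are polynomial in $n$. Draw $w^*$ and $h$ as in the test.

To produce a training sentence, draw from $D_0$. If the sentence stops just after a nonempty proper prefix of $h$, replace its first $n$ letters by the vector of the next example whose label is $0$. Run the learner for its polynomial time bound, and check whether its grammar derives $w^*$.

With uniform labels the training distribution is $D_0$. With a secret $x\ne0$, a vector labelled $0$ has density $7/4$ or $1/4$ relative to the uniform distribution, according to its parity. The training distribution conditioned on avoiding $h$ is then exactly $D_h$, so it is within $2^{-n}$ of $D_h$. The two acceptance probabilities differ by at least $13/20-o(1)$. QED

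### 6.2 Ambiguous Grammars

Ambiguity can give different context distributions to strings whether or not they are congruent. Separability then holds without revealing anything about the language.

**Theorem 5.** *For each $k\ge4$ there is a family of PCFGs on NTS grammars with $s=O(k^2)$, $l=2$, sentences of length at most $k+3$, $\mu_1,\mu_2=\Omega(k^{-4})$ and $\nu=\Omega(k^{-5})$, which requires $\Omega(2^k/k)$ sentences to learn for some $\epsilon=\Omega(k^{-4})$.*

*Proof.* We use bits at positions $1,\dots,k$ and stop letters as before. We add start letters $a_0,\dots,a_k$, where $a_i$ has position $i$, and markers $z_0,\dots,z_k$. For $x\in\{0,1\}^k$, the grammar $G_x$ has initial symbols $S,S'$ and the following productions. Here $y_i$ is either bit at position $i$, $0\le i,j\le k$, and productions mentioning $Q_0$ or a negative index are omitted.

$$
\begin{aligned}
&H_0\to a_0,\qquad H_i\to H_{i-1}x_i,\qquad Q_i\to a_i\mid H_{i-1}\bar x_i\mid Q_{i-1}y_i,\\
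&M_{j,i}\to z_jH_i\mid z_jQ_i\mid M_{j,i-1}y_i,\\
&S\to Q_i\#_{i+1},\qquad S\to H_i\#_{i+1}\ \ (i<k),\qquad S'\to z_jS\mid M_{j,i}\#_{i+1}.
\end{aligned}
$$

The sentences are the words $w=a_ey_{e+1}\cdots y_i\#_{i+1}$, with or without a marker in front. The one exception is that the unmarked word $w_x=a_0x\#_{k+1}$ is missing.

*The NTS property.* A *core of level $i$* is one of $a_e,H_e,Q_e$ followed by bits up to position $i$. Each core is derived from exactly one of $H_i,Q_i$. Reducing a prefix of the core to its non-terminal does not change which. The other sentential forms are as follows.

- $M_{j,i}$ derives $z_j$ followed by a core of level $i$, and $M_{j,e}$ followed by bits up to position $i$.
- $S$ derives itself, and any core not derived from $H_k$ followed by its stop letter.
- $S'$ derives itself, $z_jS$, and any form of $M_{j,i}$ followed by $\#_{i+1}$.

A derivable factor of a form starts at its beginning or just after its marker. Replacing it by its non-terminal gives a form in the same list. So $G_x$ is NTS.

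*The distribution.* Give weight $1/2$ to every production that emits a bit, except $M_{j,j}\to M_{j,j-1}1_j$. Give that production and all the others weight $1$. Normalising gives a PCFG $D_x$.

An unmarked $w\ne w_x$ has weight $2^{e-i}$. Summing over the places where the marker can attach, $z_jw$ has $n_j(w)$ times this weight, where

$$n_j(w)=i-e+2+(j-e)\,\mathbf 1[e<j\le i,\ y_j=1]\le2k+2 .$$

The sentence $z_jw_x$ has weight $(n_j(w_x)-1)2^{-k}$. The total weight lies between $1$ and some $W=O(k^4)$.

For a substring $v$ without a marker, let $c_v$ be the shortest context that supplies its missing start and stop letters. This context depends only on how $v$ begins and ends. Summing over the two endpoints, the extra bits and the markers shows that the sentences containing $v$ have total weight $O(k^4)\,2^{-r}$, where $r$ is the number of bits in $v$. Hence $c_v$ with $z_0$ prefixed has mass $\Omega(k^{-4})$ in $C_v$. So does $c_v$ itself, unless $c_v[v]=w_x$.

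This gives reachability for $H_i$, which has a single yield. Every other non-terminal has total weight $O(k^4)$, and has a yield of weight at least $1$ that occurs in a sentence of weight at least $1$. So $\mu_1,\mu_2=\Omega(k^{-4})$.

*Separability.* Let the shape of a substring now record how it begins (a marker, a start letter, or else its first position) and how it ends (a marker, a stop letter, or else its last position). Strings of different shapes share a context only if one begins with a marker and the other with a start letter. The latter then has a context of mass $\Omega(k^{-4})$ beginning with $z_0$, which is impossible for the former.

Strings of one shape have the same contexts in $L(G_x)\cup\{w_x\}$, and at most one of them is a factor of $w_x$. So if $u\not\equiv v$ have the same shape, we may assume that $u$ is such a factor and $v$ is not. Put $c=c_v$, so that $C_v(c)=\Omega(k^{-4})$. If $c[u]=w_x$, then $C_u(c)=0$ and we are done.

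Otherwise $c[u]$ and $c[v]$ are distinct unmarked sentences that share their start letter or their stop letter. They differ in length or in some bit. In either case there is a $j$ for which the integers $n=n_j(c[u])$ and $n'=n_j(c[v])$ differ. Looking at $c$ with $z_j$ prefixed gives

$$\|C_u-C_v\|\ge|n'C_v(c)-nC_u(c)|\ge C_v(c)-n\|C_u-C_v\| .$$

Thus $\|C_u-C_v\|\ge C_v(c)/(2k+3)=\Omega(k^{-5})$.

*The bound.* Take $\epsilon=1/(12W)$, and let $x,y$ be independent and uniform. Trained on $D_x$, a learner accepts $w_y$ with probability at least $\frac9{10}(1-2^{-k}-\frac1{12})\ge\frac34$. Trained on $D_y$, it does so with probability at most $\frac1{10}$. But $D_x$ and $D_y$ are within $O(k2^{-k})$ in total variation, so the sample must have size $\Omega(2^k/k)$. QED

## 7 Discussion

The closest earlier result is [Cla06], from which we take the learning criterion and the comparison of context distributions. [LI10] extend it to unambiguous $k,l$-NTS$^{\le}$ languages by a reduction to that theorem. [SY16] obtain PAC results, under their own distributional assumptions, for several classes previously learned with membership queries. We do not claim to subsume those. Grammars whose non-terminals each lie in one congruence class were learned with membership and equivalence queries in [Cla10]. Proposition 2 uses only that property, so Theorem 1 covers those grammars as well.

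Several ingredients have earlier sources. Waiting for data to accumulate at a candidate before testing it comes from the automaton learner of [CT04]. Reusing learned clusters as symbols has been analysed for layered models in [MS18, PCW26]. Passing from mistake bounds to PAC bounds is standard [Lit89]. The new step is Lemma 3, which charges mistakes to productions in a grammar that may be recursive and ambiguous. The gain can be exponential. The grammar for $D_0$ in Section 6.1 has $\mu_1\le2^{-K}$, yet Corollary 1 learns it in polynomial time.

The results have limits. Corollary 1 uses a stronger form of separability than [Cla06], and Theorem 4 shows that some strengthening is needed for polynomial time. The margins of Proposition 2 depend on $\epsilon$ and can be extremely small, as Theorem 5 shows they sometimes must be.

Our bounds are also polynomial in sentence length, which enters the bound stated in [Cla06] only logarithmically. The reason is the denominator $E[u]$, which can be dominated by sentences too rare to be seen. Suppose a sentence with $2^t$ copies of $u$ has probability proportional to $2^{-t}$, for $0\le t\le k$. Every $t$ contributes equally to $E[u]$, but a sample of polynomial size typically shows only $O(\log k)$ of them. Condition (3) excludes this effect.

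Finally, we still need some whole-sentence context to be frequent for each non-terminal. It would be valuable to pool contexts as we have pooled yields, while keeping the guarantee against overgeneralisation.
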